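# The Optimal Sample Complexity of Learning the Difference DAG Between Structural Equation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two linear structural equation models (SEMs) on $p$ variables can both be dense and yet differ in few edges. Ghoshal, Bello and Honorio gave a method that recovers these edges, the *difference DAG*, from $O(d^2\varepsilon^{-2}\log p)$ samples under an incoherence condition. Here $d$ measures the sparsity of differences of precision matrices, and $\varepsilon$ is a margin. We remove the incoherence condition and show that, up to absolute constants, the minimax sample complexity for Gaussian SEMs with shared noise variances is

$$\frac{d\log\min\{\Lambda,\,ep/d\}+\log(p/\delta)}{\varepsilon^2}+\frac{d\log(ep/d)}{\varepsilon},$$

where $\Lambda\le\infty$ bounds the condition numbers of the covariance matrices and $\delta$ is the error probability. The upper bound extends to sub-Gaussian noise and, with partial orientation, to noise variances that change. For bounded $\Lambda$ the optimal rate is attained in time $(2/\varepsilon)^{O(d)}p^3$, given the sample covariances.

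## 1 Introduction and Related Work

When a system is observed under two conditions, one often wants to know which causal effects changed. For two linear SEMs with a common but unknown causal order, the changed edges form a directed acyclic graph (DAG). Learning each SEM separately is expensive when the SEMs are dense. The aim is therefore a sample size governed by the extent of the change.

Wang et al. [17] introduced this problem and gave a consistent algorithm based on invariance tests. Ghoshal, Bello and Honorio [7] gave the finite-sample bound $O(d^2\varepsilon^{-2}\log(p/\delta))$, where $d$ counts nonzero entries in differences of precision matrices. Their incoherence condition forces every pairwise correlation to be at most $1/(2d)$. They also proved a lower bound $\Omega(d'\log(p/d'))$ in terms of a different parameter, the in-degree $d'$ of the difference DAG.

Later work treated intervention targets [15], identifiability through topological layerings [11], and graphical criteria for the invariance of regression coefficients [4]. The undirected problem of estimating a difference of precision matrices has finite-sample and minimax results [19, 18]. To our knowledge, none of these works closes the gap left in [7].

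The directed problem has a difficulty of its own. An unchanged edge is certified by an invariance that holds for *some* conditioning set, and this set is unknown. A union bound over sets of size $O(d)$, as in [9], costs $d\log(ep/d)/\varepsilon^2$ samples. We show that the logarithm in this term can be replaced by $\log\Lambda$ when that is smaller, at the price of a term of order $1/\varepsilon$. We also show that nothing more can be gained.

**Our contributions.**

1. We recover the difference DAG with the number of samples displayed in the abstract (Theorem 3). In particular, $O((d\log(ep/d)+\log(1/\delta))/\varepsilon^2)$ samples suffice with no incoherence or eigenvalue condition. Our $d$ counts nonzero *rows*, so it can be as small as the square root of the parameter in [7].
2. We prove a lower bound that matches in $p,d,\Lambda,\varepsilon$ and $\delta$ simultaneously (Theorem 5). It holds even when at most four edges change and $d'=1$.
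3. For bounded $\Lambda$, we attain the optimal rate with a running time whose exponent in $p$ does not depend on $d$ (Theorem 4).

Appendix B compares our sparsity and margin assumptions with those of [7].

Several ideas come from earlier work. Finding sinks from the diagonal of a precision difference is from [7], and choosing the sparsest ordering is from [12]. Our tests for changing noise variances are those of [17]. The Gaussian width of normalized regression residuals is studied in post-selection inference [2, 1]. Our bound on it combines a greedy-regression inequality, as in [6], with an encoding in the style of Kleitman and Winston [8]. A two-term rate appears in [13] for one entry of a sparse precision matrix. Our lower bound uses the second-moment method for spiked covariances [3, 5].

## 2 Notation and Problem Statement

An SEM $(B,D)$ on $[p]$, $p\ge2$, is the model $X=BX+\zeta$. The support of $B$ is acyclic, and the $\zeta_i$ are independent and centered with variances $D_{ii}>0$. We assume $\|\zeta_i\|_{\psi_2}\le K\sqrt{D_{ii}}$. For Gaussian noise, $K$ is an absolute constant. The letters $c,C$ denote positive absolute constants.

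We consider two SEMs $(B^{(\kappa)},D^{(\kappa)})$, $\kappa\in\{1,2\}$, with a common causal order. The edge $j\to i$ is *changed* if $B^{(1)}_{ij}\ne B^{(2)}_{ij}$. The changed edges form the difference DAG $\Delta^*$.

**Problem 1.** Recover $\Delta^*$ from $n$ independent samples of each SEM.

Let $P_i$ consist of $i$ and its predecessors in the common order. A set is *ancestral* if it is closed under taking parents in $\Delta^*$. Let $\Lambda\in[2,\infty]$ bound the condition numbers of the covariance matrices $\Sigma^{(\kappa)}$. For $S\subseteq[p]$, put

$$\Omega^{\kappa,S}=(\Sigma^{(\kappa)}_{SS})^{-1},\qquad \Delta^S=\Omega^{1,S}-\Omega^{2,S}.$$

Let $V(S)$ index the nonzero rows of $\Delta^S$, and let $V=V([p])$. For $i,j\in S$, possibly equal, define

$$R^S_{ij}=\frac{|\Delta^S_{ij}|}{\sqrt{\omega^S_i\omega^S_j}},\qquad \omega_i^S=\Omega^{1,S}_{ii}+\Omega^{2,S}_{ii}.$$

Write $X_{i|A}$ for the residual of the linear regression of $X_i$ on $X_A$. For disjoint $I,A$, let $\Gamma(I|A)$ be the covariance matrix of $(X_{i|A})_{i\in I}$. Its inverse is the $I\times I$ block of the precision matrix of $X_{I\cup A}$. A hat means that a quantity is computed from the sample second-moment matrices. We write $M\approx_\eta M'$ if $e^{-\eta}M\preceq M'\preceq e^\eta M$.

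Throughout, $1\le d\le p$, $0<\varepsilon\le1$, $0<\delta\le1/4$, and

$$n_*(\varepsilon)=\frac{d\log\min\{\Lambda,ep/d\}+\log(p/\delta)}{\varepsilon^2}+\frac{d\log(ep/d)}{\varepsilon}.$$

## 3 Results

The first lemma moves invariances from the possibly large sets $P_i$ to small sets. Proofs omitted from this section are in Appendix A.

**Lemma 1.** If $V(P)\subseteq S\subseteq P$, then $\Delta^S=(\Delta^P)_{SS}$. Also, for $j\in P_i\setminus\{i\}$,

$$\Omega^{\kappa,P_i}_{ii}=1/D^{(\kappa)}_{ii},\qquad \Omega^{\kappa,P_i}_{ij}=-B^{(\kappa)}_{ij}/D^{(\kappa)}_{ii}.\tag{1}$$

We begin with shared noise variances, $D^{(1)}=D^{(2)}$.

**Algorithm 1.** The input is the two covariance matrices, $d$ and $\varepsilon$.

1. *Screen.* For $i\ne j$, compute
$$m_{ij}=\min_{|A|\le d}\ \max_{|A'|\le d}R_{ij}^{A\cup A'\cup\{i,j\}}.$$
Let $W$ be the union of the pairs $\{i,j\}$ with $m_{ij}>\varepsilon/2$. Report failure if $|W|>d$.
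2. *Test.* For $T\subseteq W$ and $i,j\in T$, compute
$$r_{ij}(T)=\min\{R_{ij}^{T\cup A}: A\subseteq[p]\setminus W,\ |A|\le d\}.$$
3. *Order.* For an ordering $(v_1,\dots,v_{|W|})$ of $W$, put $T_t=\{v_1,\dots,v_t\}$. Call the ordering *admissible* if $r_{v_tv_t}(T_t)\le\varepsilon/2$ for all $t$. Its graph has the edges $j\to v_t$ with $j\in T_{t-1}$ and $r_{v_tj}(T_t)>\varepsilon/2$. Return a graph with the fewest edges among admissible orderings, or report failure if there is none.

**Assumption 1 (sparsity).** (i) The endpoints of every changed edge lie in $V$. (ii) $|V(P_i)|\le d$ for all $i$. In particular, $|V|\le d$.

**Assumption 2 (margin).** For every changed edge $j\to i$ and every ancestral $S\ni i$ with $|S|\le2d$, we have $R^S_{ij}\ge\varepsilon$ and $R^S_{jj}\ge\varepsilon$.

The other nonzero entries of $\Delta^S$ may be arbitrarily small. Thus $V$ itself need not be recoverable, which is why step 2 also searches outside $W$.

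When noise variances may change, we compare regression coefficients. For distinct $i,j\in S$, let

$$Q^S_{ij}=\left|\frac{\Omega^{1,S}_{ij}}{\Omega^{1,S}_{ii}}-\frac{\Omega^{2,S}_{ij}}{\Omega^{2,S}_{ii}}\right|\left(\frac{\Omega^{1,S}_{jj}}{\Omega^{1,S}_{ii}}+\frac{\Omega^{2,S}_{jj}}{\Omega^{2,S}_{ii}}\right)^{-1/2}.$$

**Algorithm 2.** For each pair $i\neq j$, take minima over $S=A\cup\{i,j\}$ with $|A|\le d$. Join $i$ and $j$ if $\min_S Q^S_{ij}$ and $\min_S Q^S_{ji}$ both exceed $\varepsilon/2$. Orient the edge as $j\to i$ if $\min_S R^S_{ii}\le\varepsilon/2$.

**Assumption 3.** For every changed edge $j\to i$ and every $S\ni i,j$ with $|S|\le d+2$, each of $Q^S_{ij}$, $Q^S_{ji}$ and $R^S_{jj}$ is at least $\varepsilon$.

This is a quantitative form of difference-faithfulness [17].

**Theorem 1.** Suppose the algorithms receive the true covariance matrices.

(a) If $D^{(1)}=D^{(2)}$ and Assumptions 1 and 2 hold, Algorithm 1 returns $\Delta^*$.

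(b) Under Assumptions 1(ii) and 3, Algorithm 2 returns the skeleton of $\Delta^*$, and all its orientations are correct. It orients every changed edge $j\to i$ with $D^{(1)}_{ii}=D^{(2)}_{ii}$.

Both statements remain true if every statistic $R$ and $Q$ used is perturbed by less than $\varepsilon/2$.

*Proof of (a).* Every comparison below concerns a population value that is either $0$ or at least $\varepsilon$, so the perturbations do not affect it.

**Claim (i): $W\subseteq V$, and $W$ contains all endpoints of changed edges.** If $\{i,j\}\not\subseteq V$, the choice $A=V$ gives $m_{ij}=0$ by Lemma 1. If $j\to i$ is changed, answer any $A$ with $A'=V$. The set $A\cup V$ contains all endpoints of changed edges, so it is ancestral. Its size is at most $2d$. Hence $m_{ij}\ge\varepsilon$.

**Claim (ii): the true order restricted to $W$ is admissible, and its graph is contained in $\Delta^*$.** For $i\in W$, take $T=W\cap P_i$ and $A=V(P_i)\setminus W$. Then $V(P_i)\subseteq T\cup A\subseteq P_i$. Lemma 1 gives $r_{ii}(T)=0$. It also gives $r_{ij}(T)=0$ for each $j\in T\setminus\{i\}$ such that $j\to i$ is unchanged.

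**Claim (iii): the graph of every admissible ordering contains $\Delta^*$.** We show by downward induction that each $T_t$ is ancestral. This holds for $W$ by Claim (i). Suppose $T_t$ is ancestral. Then so is $T_t\cup A$ for every $A$ disjoint from $W$. If $v_t$ had a child in $T_t$ in the difference DAG, Assumption 2 would give $r_{v_tv_t}(T_t)\ge\varepsilon$, contradicting admissibility. Thus $T_{t-1}$ is ancestral. Now any changed edge $j\to v_t$ has $j\in T_{t-1}$, and Assumption 2 gives $r_{v_tj}(T_t)\ge\varepsilon$.

By Claims (ii) and (iii), the output is $\Delta^*$. ∎

### 3.1 Finite-Sample Guarantees

The main estimate controls all small conditioning sets at once.

**Theorem 2.** Let $0<\eta\le1$ and $n\ge CK^4n_*(\eta)$. With probability at least $1-\delta$, in both SEMs,

$$\widehat\Gamma(I|A)\approx_\eta\Gamma(I|A)\quad\text{for all disjoint } I,A \text{ with } 1\le|I|\le2,\ |A|\le2d.$$

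Together with Theorem 1, it gives the upper bound.

**Theorem 3.** Let $n\ge CK^4n_*(\varepsilon)$, and run the algorithms on the sample covariance matrices. With probability at least $1-\delta$, conclusions (a) and (b) of Theorem 1 hold under their respective assumptions. The algorithms do not need to know $\Lambda$, which may be infinite.

**Computational complexity.** A direct implementation takes time $O(np^2)+p^{O(d)}$. A known bound on the condition number removes $d$ from the exponent of $p$.

**Theorem 4.** Suppose $\Lambda<\infty$ is known and

$$n\ge CK^4\big(n_*(\varepsilon)+\Lambda^4d\log(ep/d)/\varepsilon\big).$$

Then both algorithms have variants that satisfy the conclusions of Theorem 3 and use $O(np^2)+(\Lambda/\varepsilon)^{O(d)}p^3$ arithmetic operations.

For bounded $K$ and $\Lambda$, this sample size is $O(n_*(\varepsilon))$. The pruning steps of [17, 7] also enumerate subsets, and take time exponential in $|V|$ in the worst case.

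### 3.2 Fundamental Limits

Let $\mathcal P$ be the class of pairs of Gaussian SEMs that have a common order, satisfy $D^{(1)}=D^{(2)}$ and Assumptions 1 and 2, and have condition numbers at most $\Lambda$. Define

$$p_{\rm err}=\inf_{\widehat\Delta}\ \sup_{\mathcal P}\ \Pr\{\widehat\Delta\ne\Delta^*\},$$

where the infimum is over all estimators that use $n$ samples of each SEM.

**Theorem 5.** There are absolute constants $c,\varepsilon_0,\Lambda_0>0$ with the following property. Let $9\le d\le p/2$, $\varepsilon\le\varepsilon_0$ and $\Lambda_0\le\Lambda\le\infty$. If $n\le c\,n_*(\varepsilon)$, then $p_{\rm err}>\delta$.

Theorems 3 and 5 show that the minimax sample complexity is $\Theta(n_*(\varepsilon))$ throughout this range.

**Remark 1.** In the hard instances, $\Delta^S$ has at most $4d$ nonzero *entries* whenever $S$ is one of the sets $P_i$ or an ancestral set of size at most $2d$. Counting entries instead of rows therefore does not change the optimal rate.

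## 4 Conclusion

The number of samples needed to learn a difference DAG grows linearly in $d$, up to the logarithms in $n_*$, and no incoherence condition is required. Poor conditioning costs a factor $\log\min\{\Lambda,ep/d\}$ in one term, and this cost is unavoidable. We have not determined whether the optimal rate can be attained in time polynomial in both $p$ and $d$.

## Appendix A: Detailed Proofs

### A.1 The population results

*Proof of Lemma 1.* Put $U=P\setminus S$. The Schur complement formula gives

$$\Omega^{\kappa,S}=\Omega^{\kappa,P}_{SS}-\Omega^{\kappa,P}_{SU}(\Omega^{\kappa,P}_{UU})^{-1}\Omega^{\kappa,P}_{US}.$$

The rows and columns of $\Delta^P$ indexed by $U$ vanish, so the subtracted term does not depend on $\kappa$. Equation (1) holds because the structural equation of $i$ is the regression of $X_i$ on its predecessors. ∎

*Proof of Theorem 1(b).* By Assumption 3, a changed edge $j\to i$ is kept and is never oriented towards $j$. If $D^{(1)}_{ii}=D^{(2)}_{ii}$, Lemma 1 gives $R^S_{ii}=0$ for $S=V(P_i)\cup\{i,j\}$, so the edge is oriented.

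Now let $j$ precede $i$, with $j\to i$ unchanged, and again take $S=V(P_i)\cup\{i,j\}$. We show that $Q^S_{ij}=0$. If the noise variance of $i$ is unchanged, this follows from $\Delta^S_{ii}=\Delta^S_{ij}=0$.

Otherwise, every parent $k$ of $i$ in either SEM belongs to $V(P_i)$. Indeed, if $k\to i$ is unchanged, then $\Delta^{P_i}_{ik}\ne0$ by (1). If it is changed, Assumption 3 on $V(P_i)\cup\{i,k\}$ and Lemma 1 give $\Delta^{P_i}_{kk}\neq0$. Thus $S\setminus\{i\}$ contains all parents of $i$ and only predecessors of $i$. The regression coefficient $-\Omega^{\kappa,S}_{ij}/\Omega^{\kappa,S}_{ii}$ is then $B^{(\kappa)}_{ij}$, so $Q^S_{ij}=0$.

As in part (a), all values used are $0$ or at least $\varepsilon$. ∎

### A.2 Counting approximate regressions

We show that the regressions of a fixed variable on $s$ others are approximated by a family whose size does not depend on $p$.

Fix $L\ge1$, $0<\eta\le1$ and an integer $s\ge1$. Put

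$$\ell=\lceil8L^4/\eta\rceil,\qquad \tau=\eta/(2L^2).$$

Consider two positive semidefinite matrices, indexed by $\kappa$ and regarded as covariance matrices. Assume that all their principal submatrices of order at most $\ell s$ have eigenvalues in $[1/L,L]$. Fix disjoint sets $I,F_0$ with $1\le|I|\le2$ and $|F_0|\le s$.

Given a set $F$, the *weight* of a vertex $k\notin F\cup I$ is

$$\mathrm{wt}_F(k)=\sum_\kappa\sum_{i\in I}\mathrm{Cov}^{\kappa}(X_k,X_{i|F})^2.$$

The weight of a set is the sum of the weights of its vertices. A vertex is *heavy* if its weight exceeds $\tau/s$.

A *run* starts at $F=F_0$. Each step selects a set $H$ of heavy vertices, possibly empty. If $\mathrm{wt}_F(H)\le\tau$, the run stops with final set $F$. Otherwise it continues from $F\cup H$. A run may select at most $s$ vertices in total.

**Lemma 2.** (a) There are at most $(e\ell^2)^s$ runs, each with at most $\ell$ steps.

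(b) Let $|A|\le s$ and $A\cap I=\varnothing$. If the last step of a run selects all heavy vertices of $A$, then its final set $F$ satisfies, for both $\kappa$,

$$\Gamma^\kappa(I|F\cup A)\preceq\Gamma^\kappa(I|F)\preceq(1+\eta)\Gamma^\kappa(I|F\cup A).$$

In particular, (b) applies to the run that *follows* $A$, meaning that it always selects exactly the heavy vertices of $A$. Its final set satisfies $F_0\subseteq F\subseteq F_0\cup A$.

*Proof.* All regressions below involve at most $3s+2\le\ell s$ variables. Put $\phi(F)=\sum_\kappa\operatorname{tr}\Gamma^\kappa(I|F)$, so that $0\le\phi(F)\le4L$. For $H$ disjoint from $F\cup I$, let $y_{\kappa,i}=\mathrm{Cov}^\kappa(X_H,X_{i|F})$.

If $|H|\le\ell s$, Cauchy–Schwarz gives $\|y_{\kappa,i}\|^2\le L\operatorname{Var}^\kappa(X_{i|F})$. Hence $\mathrm{wt}_F(H)\le4L^2\le\ell\tau$. It follows that fewer than $\ell s$ vertices are heavy.

If $|H|\le s$, then

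$$\phi(F)-\phi(F\cup H)=\sum_{\kappa,i}y_{\kappa,i}^\top\Gamma^\kappa(H|F)^{-1}y_{\kappa,i}.$$

Each inverse here is a principal submatrix of a precision matrix on $F\cup H$, so its eigenvalues lie in $[1/L,L]$. Therefore

$$\mathrm{wt}_F(H)/L\le\phi(F)-\phi(F\cup H)\le L\,\mathrm{wt}_F(H).\tag{2}$$

Every step except the last lowers $\phi$ by more than $\tau/L\ge4L/\ell$. So a run has at most $\ell$ steps.

Record each selected vertex by its step number and its position in the current list of heavy vertices, ordered by label. This record determines the run. It is a subset of $[\ell]\times[\ell s]$ of size at most $s$, and there are at most $(e\ell^2)^s$ such subsets. This proves (a).

For (b), the heavy vertices of $A\setminus F$ have total weight at most $\tau$, because the run stops. The others have total weight at most $s\cdot\tau/s$. By (2), $\phi(F)-\phi(F\cup A)\le2L\tau=\eta/L$. Each matrix $\Gamma^\kappa(I|F)-\Gamma^\kappa(I|F\cup A)$ is thus positive semidefinite with trace at most $\eta/L$. The claim follows because the smallest eigenvalue of $\Gamma^\kappa(I|F\cup A)$ is at least $1/L$. ∎

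### A.3 The upper bound

*Proof of Theorem 2.* Fix one SEM. The linear combinations of $X_1,\dots,X_p$ form a Euclidean space with $\|f\|^2=\mathbb Ef^2$. Each is a combination of independent noises, so $\|f\|_{\psi_2}\le CK\|f\|$ [16, Proposition 2.6.1]. Let $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ be the empirical norm and inner product.

We use the matrix deviation inequality [10, Theorem 1.4]. For a set $\mathcal T$ of unit vectors with Gaussian width $w(\mathcal T)$, it states that with probability at least $1-e^{-u^2}$,

$$\sup_{f\in \mathcal T}\big|\|f\|_n-1\big|\le CK^2\,\frac{w(\mathcal T)+u}{\sqrt n}.\tag{3}$$

The unit vectors that involve at most $m\le p$ variables form a union of $\binom pm$ spheres, each in an $m$-dimensional subspace. By Gaussian concentration, their width satisfies

$$w^2\le Cm\log(ep/m).\tag{4}$$

Let $\mathcal T_1$ be this set for $m=\min\{p,2d+2\}$. Then $w(\mathcal T_1)^2\le Cd\log(ep/d)$. Let $\mathcal T_2\subseteq \mathcal T_1$ consist of the unit vectors $f=\sum_{i\in I}z_iX_{i|A}$, with $I,A$ as in the theorem.

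Suppose $\Lambda<\infty$. Multiply $X$ by a scalar so that the eigenvalues of its covariance lie in $[1/L,L]$, where $L=\sqrt\Lambda$. For $0<t\le1$, apply Lemma 2 to two copies of this matrix, with $s=2d$, $F_0=\varnothing$ and accuracy $t^2$.

Given $f\in \mathcal T_2$, let $F\subseteq A$ be the final set of the run following $A$, and put $f'=\sum_i z_iX_{i|F}$. The difference $f'-f$ lies in the span of $X_A$, so it is orthogonal to $f$. Hence

$$\|f'-f\|^2=z^\top\big(\Gamma(I|F)-\Gamma(I|A)\big)z\le t^2.$$

Thus $\mathcal T_2$ lies within distance $t$ of a union of at most $p^2(e\ell^2)^{2d}$ discs of radius 2 and dimension at most 2, where $\ell=\lceil8\Lambda^2/t^2\rceil$. Covering these discs and rescaling $t$, we see that the covering numbers of $\mathcal T_2$ satisfy

$$\log\mathcal N(t)\le C\big(\log p+d\log(\Lambda/t)\big),\qquad 0<t\le1.$$

Dudley's inequality $w\le C\int_0^2\sqrt{\log\mathcal N(t)}\,dt$ [16, Theorem 8.1.3] gives $w(\mathcal T_2)^2\le C(\log p+d\log\Lambda)$. Since also $\mathcal T_2\subseteq \mathcal T_1$, for every $\Lambda\le\infty$ we have

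$$w(\mathcal T_2)^2\le C\big(\log p+d\log\min\{\Lambda,ep/d\}\big).$$

Apply (3) to both sets in both SEMs, with $u^2=\log(4/\delta)$. For $n\ge CK^4n_*(\eta)$, with probability at least $1-\delta$,

$$\big|\|f\|_n^2-1\big|\le\sqrt\eta/4\ \text{ on }\mathcal T_1,\qquad \big|\|f\|_n^2-1\big|\le\eta/8\ \text{ on }\mathcal T_2.$$

In particular, all the required sample submatrices are invertible.

Take $f=\sum_i z_iX_{i|A}\in \mathcal T_2$ and a unit vector $h$ in the span of $X_A$. They are orthogonal, so $(f\pm h)/\sqrt2\in \mathcal T_1$. Polarization gives $|\langle f,h\rangle_n|\le\sqrt\eta/4$. Also $\|h\|_n^2\ge3/4$. The variables $f$ and $z^\top X_I$ have the same empirical residual on $X_A$, and therefore

$$z^\top\widehat\Gamma(I|A)z=\|f\|_n^2-\max_h\frac{\langle f,h\rangle_n^2}{\|h\|_n^2}\in\Big[1-\frac\eta8-\frac\eta{12},\ 1+\frac\eta8\Big]\subseteq[e^{-\eta},e^\eta].$$

This holds for every $z$ with $z^\top\Gamma(I|A)z=1$, as required. ∎

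*Proof of Theorem 3.* The relation $\approx_\eta$ is preserved by inversion. For $\eta\le1$, the relation $M\approx_\eta M'$ implies

$$|M'_{ij}-M_{ij}|\le2\eta\sqrt{M_{ii}M_{jj}},\qquad e^{-\eta}\le M'_{ii}/M_{ii}\le e^\eta.$$

For $i,j\in I\subseteq S$, the statistics $R^S_{ij}$ and $Q^S_{ij}$ depend only on the two matrices $\Gamma^\kappa(I|S\setminus I)^{-1}$. Perturb these matrices within $\approx_\eta$. Using $|M_{ij}|\le\sqrt{M_{ii}M_{jj}}$, each numerator changes by at most $C\eta$ times the denominator. Each denominator changes by a factor in $[e^{-\eta},e^\eta]$. Since $R\le1$ and $Q\le\sqrt2$ by Cauchy–Schwarz,

$$\text{such a perturbation changes } R \text{ and } Q \text{ by at most } C\eta.\tag{5}$$

Apply Theorem 2 with $\eta=c\varepsilon$ for a small $c$, and then Theorem 1. ∎

### A.4 The fast implementation

*Proof of Theorem 4.* Take $\eta=c\varepsilon$, $s=2d$ and $L=3\Lambda$, so that $\ell\le C\Lambda^4/\varepsilon$. By (3) and (4), with probability at least $1-\delta/2$, we have $\|f\|_n^2/\|f\|^2\in[1/2,3/2]$ in both SEMs for every nonzero $f$ that involves at most $\ell s$ variables.

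On this event the matrices $\widehat\Sigma^{(\kappa)}/\widehat\Sigma^{(\kappa)}_{11}$ satisfy the hypothesis of Lemma 2, and we use them to define runs. Conclusion (b) of that lemma is unaffected by scaling, so it holds for $\widehat\Gamma^\kappa$. We also work on the event of Theorem 2, with failure probability $\delta/2$.

*Minima.* To compute $r_{ij}(T)$, take $I=\{i,j\}$ and $F_0=T\setminus I$. Minimize $\widehat R^{F\cup I}_{ij}$ over the final sets $F$ of runs that select at most $d$ vertices, none in $W$. Each such $F\cup I$ is allowed in the original minimum. Conversely, for any allowed $A$, the run following $A$ gives a value within $C\eta$ of $\widehat R^{T\cup A}_{ij}$, by Lemma 2(b) and (5). The result is therefore within $C\eta<\varepsilon/2$ of the population value of $r_{ij}(T)$. The minima of Algorithm 2 are computed in the same way, with $F_0=\varnothing$ and no excluded set $W$.

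*Screening.* For $I=\{i,j\}$, two players build a run from $F_0=\varnothing$. In each step the minimizer names a set of heavy vertices, then the maximizer names one, and their union is selected. Each player may name at most $d$ vertices in total. The payoff is $\widehat R_{ij}^{F\cup I}$ at the final set $F$. We use the value of this game in place of $m_{ij}$.

Either player can always name exactly the heavy vertices of $V$, since $|V|\le d$. Suppose one does so, and let $A$ be the set of vertices added to $F$ by the opponent. Lemma 2(b), Theorem 2 and (5) show that the payoff is within $C\eta<\varepsilon/2$ of $R_{ij}^{V\cup A\cup I}$. This number is at least $\varepsilon$ if $i$ and $j$ are joined by a changed edge. It is zero if $I\not\subseteq V$. Hence Claim (i) in the proof of Theorem 1 holds, and Claims (ii) and (iii) follow as before.

*Cost.* A play of the game is a run in which each selected vertex is labelled by the player or players who named it. There are at most $(3e\ell^2)^{2d}=(\Lambda/\varepsilon)^{O(d)}$ plays. Listing the heavy vertices at one position takes $p\cdot\mathrm{poly}(d)$ operations. So all the games are solved by backward induction in $(\Lambda/\varepsilon)^{O(d)}p^3$ operations.

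Step 2 requires at most $d^22^d$ minima. Step 3 is a shortest-path problem on the subsets of $W$, since admissibility and the number of edges added at position $t$ depend only on $(T_t,v_t)$. Outside the events above, we stop the computation if it exceeds the stated time. ∎

### A.5 The lower bound

We first turn a test about conditional covariances into a question about one edge of a difference DAG. We then give three ensembles, one for each part of $n_*$.

**Step 1: four auxiliary variables.** Let $(G_0,H_0,Z)$ be a nondegenerate centered Gaussian vector, where $Z\in\mathbb R^{p-5}$ and $G_0,H_0$ are independent and standard. Let $G_1,H_1,U,E,X_0$ be further independent standard normals. For a small absolute constant $\gamma\le1/2$, put

$$G=\sqrt\gamma\,G_0+\sqrt{1-\gamma}\,G_1,\qquad H=\sqrt\gamma\,H_0+\sqrt{1-\gamma}\,H_1.$$

For a set $A$ of coordinates of $Z$, write

$$\mathrm{Cov}\big((G,H)\mid Z_A\big)=\begin{pmatrix}g&\rho\\ \rho&h\end{pmatrix}.$$

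This matrix has eigenvalues in $[1-\gamma,1]$, and $\rho=\gamma\,\mathrm{Cov}(G_0,H_0\mid Z_A)$. For $\theta\ge0$, define

$$Y_1=(G+E)+(H+U),\qquad Y_2=(G+E)-(H+U),\qquad Y_3=U+\theta E.$$

Let $Y_4$ be a fixed linear combination of $G,H,U,E$, chosen below. For $J\subseteq\{1,2,3,4\}$, let $\beta(J,A)$ be the coefficient vector in the regression of $E$ on $(Y_J,Z_A)$. We write $\beta_j$ for the coefficient of $Y_j$.

First take $\theta=0$ and $A=\varnothing$. The best linear predictors of $E$ are as follows.

| $J$ | predictor |
|---|---|
| $\{1\}$ | $Y_1/4$ |
| $\{2\}$ | $Y_2/4$ |
| $\{3\}$ | $0$ |
| $\{1,3\}$ | $(Y_1-Y_3)/3$ |
| $\{2,3\}$ | $(Y_2+Y_3)/3$ |
| $\{1,2\}$ or $\{1,2,3\}$ | $(Y_1+Y_2)/4$ |

For $J\subseteq\{1,2,3\}$, the coefficients for $J\cup\{4\}$ are rational functions of the four numbers that define $Y_4$. None vanishes identically. Indeed, $E$ is outside the span of $Y_1,Y_2,Y_3$, and the choice $Y_4=E-\sum_{j\in J}Y_j$ makes all these coefficients equal to 1. So we can fix $Y_4$ such that they are all nonzero, for every $J$, and $Y_1,\dots,Y_4$ form a basis of the span of $G,H,U,E$.

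In general, $\beta_j(J,A)$ is a continuous function of $(g,h,\rho,\theta)$ near $(1,1,0,0)$. Hence there are absolute constants $\gamma$ and $\theta_0\le1$ such that the following hold for all $\theta\le\theta_0$ and all $A$:

- The matrix $\mathrm{Cov}(Y\mid Z_A)$ has eigenvalues in $[c,C]$, and $|\beta_j(J,A)|\le C$ for $j\in J$.
- We have $|\beta_j(J,A)|\ge c$ for $j\in J$, except when $j=3$ and $J$ is $\{3\}$ or $\{1,2,3\}$.

The two exceptional coefficients are

$$\beta_3(\{3\},A)=\frac{\theta}{1+\theta^2},\qquad \beta_3(\{1,2,3\},A)=\frac{\theta\big(g(h+1)-\rho^2\big)+\rho}{\mathcal D\,\operatorname{Var}(Y_3\mid Y_1,Y_2,Z_A)},\tag{6}$$

where $\mathcal D=(g+1)(h+1)-\rho^2$. To check the second formula, condition on $Z_A$ and center all variables. The residual of $E$ on $Y_1,Y_2$ is then

$$E-\frac{h+1}{\mathcal D}(G+E)+\frac{\rho}{\mathcal D}(H+U).$$

Its covariance with $Y_3$ is $\theta(1-(h+1)/\mathcal D)+\rho/\mathcal D$, which gives (6). When $\rho=0$, both coefficients in (6) are at least $\theta/6$.

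**Step 2: a pair of SEMs.** Let $\nu>0$ be a small absolute constant. Under condition $\kappa$ we observe

$$(X_0,\ Y+\mu^{(\kappa)}X_0,\ Z),\qquad \mu^{(1)}=\nu e_3,\quad \mu^{(2)}=\nu e_3+\mathrm{Cov}(Y,E).\tag{7}$$

Call the first five vertices $0,1,2,3,4$. For $S=\{0\}\cup J\cup A$, let $\Xi$ be the covariance matrix of $(Y_J,Z_A)$, and let $y_\kappa=(\mu^{(\kappa)}_J,0)$. Then

$$\Omega^{\kappa,S}=\begin{pmatrix}1+y_\kappa^\top\Xi^{-1}y_\kappa&-y_\kappa^\top\Xi^{-1}\\-\Xi^{-1}y_\kappa&\Xi^{-1}\end{pmatrix}.$$

Since $E$ is independent of $Z$, we have $\Xi^{-1}(y_2-y_1)=\beta(J,A)$. Thus $\Delta^S$ is supported on row and column 0. The off-diagonal part of that column is $\beta(J,A)$, and

$$-\Delta^S_{00}=q+2\nu\beta_3(J,A).$$

Here $q$ is the variance of the predictor of $E$ from $(Y_J,Z_A)$, and $\beta_3=0$ if $3\notin J$.

If $J$ contains some $j\in\{1,2,4\}$, then $q\ge\beta_j(\{j\},\varnothing)^2\operatorname{Var}(Y_j)\ge c$. Fix $\nu$ so small that $|\Delta^S_{00}|\ge c/2$ in this case. If $J=\{3\}$, then $|\Delta^S_{00}|\ge\nu\theta$ by (6). The $J\times J$ block of $\Xi^{-1}$ is $\mathrm{Cov}(Y_J\mid Z_A)^{-1}$, so $\omega^S_0$ and $\omega^S_j$, $j\in J$, are at most $C$. Consequently,

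$$R^S_{j0}\ge c\theta\quad\text{and}\quad R^S_{00}\ge c\theta\qquad\text{for every } S\ni0,j\tag{8}$$

whenever $j\in\{1,2,4\}$. If $\rho=0$ for every $A$, then (8) also holds for $j=3$.

In any order beginning with 0, successive regression writes both laws in (7) as Gaussian SEMs. By (1), they have the same noise variances, and only edges out of 0 can change. The edge $0\to i$ changes exactly when $\Delta^{P_i}_{i0}\neq0$. We use two cases, with $\theta>0$.

- *Type 0: $\rho=0$ for every $A$.* Use the order $(0,1,2,3,4,Z)$. The changed edges go from 0 to $1,2,3,4$.
- *Type 1: some $A$ with $|A|\le d-5$ satisfies*
$$\theta=-\rho/\big(g(h+1)-\rho^2\big).\tag{9}$$
Use the order $(0,Z_A,1,2,3,4,Z_{A^c})$. By (6), the changed edges go from 0 to $1,2,4$.

In neither case does an edge into $Z$ change. Before vertex 1, this is because $E$ is independent of $Z$. After vertex 4, it is because $E$ lies in the span of $Y$.

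Every prefix ending at or before vertex 4 has at most $d$ vertices. Every later prefix has $V(P_i)=\{0,1,2,3,4\}$. So Assumption 1 holds. By (8), Assumption 2 holds once $\theta\ge C\varepsilon$.

The entry counts in Remark 1 also follow. If $0\in S$, then $\Delta^S$ has at most $2|V(S)|$ nonzero entries. An ancestral set without 0 contains only coordinates of $Z$ and possibly vertex 3. That vertex is independent of $Z$, so such a set has at most one nonzero entry.

For fixed $\theta$, the data can be simulated from $2n$ independent copies of $(G_0,H_0,Z)$. An estimator of $\Delta^*$ therefore gives a test of a Type 0 law against any mixture of Type 1 laws with the same $\theta$. The two errors of any test sum to at least $1-\frac12\sqrt{\chi^2}$, where $\chi^2$ is the divergence of the $2n$-sample mixture from the Type 0 law. So if all these pairs lie in $\mathcal P$ and $\chi^2<1$, then $p_{\rm err}>1/4\ge\delta$.

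**Step 3: the first two ensembles.** Put

$$k=\lfloor(d-5)/4\rfloor\ge1,\qquad M_*=\lfloor(p-5)/(6k)\rfloor\ge1.$$

For an integer $M\ge1$, define a law $\mathcal U_M$ on unit vectors in $\mathbb R^{2kM}$. Divide the coordinates into $k$ blocks, each consisting of $M$ pairs. Independently in each block, choose a uniform pair and put $\pm(1,-1)/\sqrt{2k}$ on it, with a uniform sign. All other coordinates are zero.

Let

$$Z=\big(k^{-1/2}G_0\mathbf 1+N_1,\ \ k^{-1/2}H_0\mathbf 1+N_2,\ \ N_3\big),$$

where $N_1,N_2\in\mathbb R^{2kM}$ and $N_3$ fills the remaining coordinates. The centered Gaussian vector $N=(N_1,N_2,N_3)$ is independent of $(G_0,H_0)$. If $N$ is standard, then $G_0$ and $H_0$ remain independent given any $Z_A$, so the law has Type 0. For Type 1 we take

$$\mathrm{Cov}(N)=\mathrm{Id}+t(ab^\top+ba^\top),$$

with the following choices for a parameter $0<\lambda\le1/4$.

- *Ensemble 1.* Take $M=\min\{M_*,\lfloor\sqrt{\Lambda/\Lambda_0}\rfloor\}$ and $t=\lambda$. Let $a=(u,0,0)$ and $b=(0,-u,0)$, where $u\sim\mathcal U_M$.
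- *Ensemble 2.* Take $M=1$ and $t=\sqrt\lambda$. Let $a=(u,u,0)/\sqrt2$ and $b=(0,0,v)$. Here $u\sim\mathcal U_1$ and $v\sim\mathcal U_{M_*}$ are independent, and $v$ is padded with zeros.

Both ensembles need at most $6kM_*\le p-5$ coordinates.

The covariance of $(G_0,H_0,N)$ has eigenvalues in $[1/2,3/2]$. The map from this vector to $(G_0,H_0,Z)$ and its inverse have norm at most $1+\sqrt{2M}$. The further map from $(G_0,H_0,Z,G_1,H_1,U,E,X_0)$ to (7) has full row rank and singular values in $[c,C]$. So the observed condition numbers are at most $\Lambda_0M^2\le\Lambda$, for a large enough absolute constant $\Lambda_0$.

We now verify (9). Let $A$ consist of the coordinates where $u$ is positive, in each of the first two groups. In Ensemble 2, add the support of $v$. Then $|A|\le4k\le d-5$. For $r=1,2$, let $x_r$ be $k^{-1/2}$ times the sum of $N_r$ over its selected coordinates.

The vector $Z_A$ is equivalent to $G_0+x_1$, $H_0+x_2$, the variable $b^\top N$ in Ensemble 2, and the orthogonal contrasts supported on $A$. These contrasts are orthogonal to $a$ and $b$, because $u$ is constant on the selected coordinates. They are therefore independent of the listed variables and of $(G_0,H_0)$, and can be ignored.

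The variables $(x_1\pm x_2)/\sqrt2$ are independent, with variances

$$(s_+,s_-)=\begin{cases}(1-\lambda/2,\ 1+\lambda/2)&\text{in Ensemble 1},\\(1-\lambda/2,\ 1)&\text{in Ensemble 2, given } b^\top N.\end{cases}$$

Indeed, $\mathrm{Cov}(x_1,x_2)=-\lambda/2$ in the first case. In the second, $x_1,x_2$ are uncorrelated and each has covariance $t/2$ with $b^\top N$.

Given $Z_A$, the variables $(G_0\pm H_0)/\sqrt2$ are thus independent with variances $s_\pm/(1+s_\pm)$. Hence $(g,h,\rho)$ does not depend on $u$ or $v$, and

$$\rho=\frac\gamma2\Big(\frac{s_+}{1+s_+}-\frac{s_-}{1+s_-}\Big)\in[-C\lambda,-c\lambda].$$

So (9) defines a single value $\theta\in[c\lambda,C\lambda]$ for each ensemble. Take $\lambda$ to be a large absolute multiple of $\varepsilon$, so that Assumption 2 holds. Then take $\varepsilon_0$ so small that $\lambda\le1/4$ and $\theta\le\theta_0$. All the resulting pairs belong to $\mathcal P$.

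**Step 4: the divergences.** For symmetric matrices $T,T'$ of norm at most $1/2$, Gaussian integration shows that the likelihood ratios of $\mathcal N(0,\mathrm{Id}+T)$ and $\mathcal N(0,\mathrm{Id}+T')$ have inner product $\det(\mathrm{Id}-TT')^{-1/2}$ under the standard normal law. In each ensemble, $a$ and $b$ range over fixed orthogonal subspaces. With primes denoting an independent draw, we get

$$1+\chi^2=\mathbb E\big(1-t^2\langle a,a'\rangle\langle b,b'\rangle\big)^{-2n}.\tag{10}$$

The inner product of two independent draws from $\mathcal U_M$ has the form $\pi_M=k^{-1}\sum_{l=1}^k\xi_l$. The $\xi_l$ are independent, equal to $\pm1$ with probability $1/(2M)$ each, and zero otherwise. Since $\mathbb E\exp(\xi_l^2\log(1+M))=2$, we have $\|\xi_l\|_{\psi_2}^2=1/\log(1+M)$. The bound $\|\sum\xi_l\|_{\psi_2}^2\le C\sum\|\xi_l\|_{\psi_2}^2$ [16, Proposition 2.6.1] and Jensen's inequality give an absolute $\alpha\in(0,1)$ such that

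$$\mathbb E\exp\big(\alpha k\log(1+M)\,\pi_M^2\big)\le3/2\qquad\text{for all }k,M.\tag{11}$$

In Ensemble 1, (10) is at most $\mathbb E\exp(4n\lambda^2\pi_M^2)$. By (11), $\chi^2\le1/2$ if $4n\lambda^2\le\alpha k\log(1+M)$. We have $k\ge cd$ and $\log(1+M)\ge c\log\min\{\Lambda,ep/d\}$. Hence $p_{\rm err}>\delta$ whenever

$$n\le c\,d\log\min\{\Lambda,ep/d\}/\varepsilon^2.\tag{12}$$

In Ensemble 2, the two inner products in (10) are independent variables $\pi$ and $\pi'$, distributed as $\pi_1$ and $\pi_{M_*}$. The inequality $(1-y)^{-1}\le e^{y+y^2}$ for $|y|\le1/2$ and Cauchy–Schwarz give

$$(1+\chi^2)^2\le\mathbb E e^{4n\lambda\pi\pi'}\ \mathbb E e^{4n\lambda\pi'^2}.$$

Suppose $4n\lambda\le\alpha'k\log(1+M_*)$, where $\alpha'=\alpha\log2$. The second factor is at most $3/2$ by (11). For the first, put $z=4n\lambda/k$. Since $|\pi|\le1$,

$$\cosh(z\pi)-1\le\pi^2(e^z-1)\le\pi^2\big((1+M_*)^{\alpha'}-1\big)\le\alpha'M_*\pi^2.$$

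Averaging over $\pi'$ first, and then using (11) with $M=1$, we obtain

$$\mathbb Ee^{4n\lambda\pi\pi'}=\mathbb E\Big(1+\frac{\cosh(z\pi)-1}{M_*}\Big)^k\le\mathbb Ee^{\alpha'k\pi^2}\le\frac32.$$

Thus $\chi^2\le1/2$. Since $\log(1+M_*)\ge c\log(ep/d)$, we have $p_{\rm err}>\delta$ whenever

$$n\le c\,d\log(ep/d)/\varepsilon.\tag{13}$$

**Step 5: the third ensemble.** Let the first SEM consist of $\lfloor p/2\rfloor$ disjoint edges of weight 1, with unit noise variances. In the second SEM, either nothing changes or one weight becomes $1+\lambda$, where now $\lambda=4\varepsilon\le1/2$.

For a changed edge $j\to i$ and any $S\ni i,j$, we have $|\Delta^S_{ij}|=\lambda$, $|\Delta^S_{jj}|=2\lambda+\lambda^2$, $\omega_i^S=2$ and $\omega_j^S\le7$. Every $\Delta^S$ has at most two nonzero rows and three nonzero entries. The condition numbers are bounded by an absolute constant, and we take $\Lambda_0$ at least this large. So these pairs lie in $\mathcal P$.

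Choose the changed edge uniformly. The divergence of this mixture from the unchanged model is

$$\chi^2=\frac{(1-2\lambda^2)^{-n/2}-1}{\lfloor p/2\rfloor}<\frac{e^{2n\lambda^2}}{\lfloor p/2\rfloor}.$$

Hence $p_{\rm err}>1/4$ if $2n\lambda^2\le\log\lfloor p/2\rfloor$.

For one fixed changed edge, the Kullback–Leibler divergence is $n\lambda^2/2$. The two-point bound $p_{\rm err}\ge\frac14e^{-\mathrm{KL}}$ [14, Theorem 2.2] gives $p_{\rm err}>\delta$ if $n\lambda^2/2<\log(1/(4\delta))$. Since $p\ge18$, one of these two conditions holds whenever

$$n\le c\log(p/\delta)/\varepsilon^2.\tag{14}$$

If $n\le c\,n_*(\varepsilon)$ with $c$ small enough, at least one of (12), (13) and (14) holds. This proves Theorem 5. ∎

## Appendix B: Comparison with the Assumptions of [7]

**Sparsity.** Assumption 1(i) is also made in [7]. The parameter of [7] is at least the number of nonzero entries of $\Delta^{[p]}$, which lies between $|V|$ and $|V|^2$.

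A vertex can belong to $V(P_i)$ only if its structural equation changes, or if it is a parent of a vertex whose equation changes. Barring exact cancellation, all such vertices belong to $V$. Assumption 1(ii) then holds with $d=|V|$, which is at most the parameter of [7].

With exact cancellation our $d$ can exceed $|V|$. Once incoherence is dropped, this distinction is necessary. In Ensembles 1 and 2 we have $|V|=5$ for every $d$, yet the required sample size grows with $d$.

**Margin.** In [7] the margin is written in terms of partial correlations, on ancestral sets of size at most $|V|$, while the algorithm thresholds entries of $\Delta^S$. We place the margin on those entries, for ancestral sets of size at most $2d$. Our normalization makes it independent of the units of measurement. When the eigenvalues are bounded above and away from zero, this normalization changes $\varepsilon$ only by a constant factor.

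Assumption 2 also includes the diagonal entry at the tail of a changed edge. A condition of this kind appears in the first arXiv version of [7], and it cannot be omitted. Take two standard Gaussian variables with correlation $r\ne0$ under one condition and $-r$ under the other. Both causal orders give shared noise variances and $R^{\{1,2\}}_{12}=|r|$, so no method can orient the changed edge.
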